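# Exact Extrapolation Limits for ADMM with Dual Priors and Low-Rank Plus Sparse Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent method for dynamic MRI represents the low-rank and sparse parts of an image series by two untrained networks and fits them with an extrapolated ADMM (eADMM). Each component is updated against an extrapolated copy of the other, with weights $\alpha$ and $\beta$. In this work, we ask how large these weights may be. We answer exactly for priors with convex range, and for linearized networks trained by any fixed number of inner gradient steps. The algorithm converges on every instance and for all penalty parameters if and only if $6(\alpha+\beta)+(\alpha-\beta)^2\le3$. For $\alpha=\beta\in[0,1]$, a common penalty $\rho$ and a normalized forward operator, it converges on every instance if and only if $\alpha<(1+\rho)^2/(4+3\rho)$. The empirically preferred choice $\alpha=\beta=1/2$ therefore needs precisely $\rho>(\sqrt{17}-1)/4$. We prove convergence of the whole sequence without assuming bounded iterates, smooth regularizers or strong convexity. Beyond the thresholds, a single slowly learned mode makes the reconstruction diverge exponentially.

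## 1 Introduction

Dynamic MRI recovers an image series from undersampled $k$-space data. Low-rank plus sparse (L+S) modeling does so by separating a correlated background from localized changes [2]. The deep image prior (DIP) instead regularizes through an untrained network [3]. Sun et al. [1] combine the two ideas, with one network per component and an eADMM solver.

The extrapolation in this solver is unusual. Neither component receives momentum in its own update, but each sees a prediction of the other inside the data term. Experiments in [1] favor $\alpha=\beta=1/2$ and suggest instability for larger weights. The accompanying analysis assumes bounded iterates and, for any nonzero weights, sufficiently large penalties. It does not locate the onset of instability, and its descent lemma fails in the stated generality (Appendix B).

General ADMM theory does not locate it either, even for convex priors. The method has three sequential blocks, and three-block ADMM can diverge [4]. Convergence for all penalties is known for special separable three-block problems [5] and for two blocks with quadratic coupling [6]. The closest scheme is that of Xu [7], in which each block sees affine combinations of the two latest iterates of the blocks already updated. Its convergence requires proximal terms that satisfy a matrix inequality. Wu et al. [8] give sufficient conditions for a different extrapolation, in Davis–Yin splitting. For the Chambolle–Pock method, a tight trade-off between extrapolation and step size is proved in [9], and smaller weights are treated in [10].

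In this work, we determine the corresponding trade-off for eADMM. We use Zames–Falb multipliers [11, 12], following the control-theoretic approach to optimization algorithms [13, 14]. The new ingredient is a family of closed-form multipliers that reaches the boundary of instability. Our contributions are as follows:

- **Exact Penalty-Free Region**: We find all weights $\alpha,\beta\ge0$ for which eADMM converges regardless of the penalties (Theorem 3.8).
- **Exact Penalty Threshold**: For equal weights in $[0,1]$, we find all common penalties for which it converges (Theorem 3.9).
- **Divergence Within the L+S Model**: The matching counterexamples use the regularizers and the initialization of [1], with linear networks (Lemma 3.7).

## 2 Preliminaries

### 2.1 Low-rank plus sparse modeling with two priors

Image series are elements of a finite-dimensional real Hilbert space, such as the complex Casorati matrices with the real Frobenius inner product. We consider

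$$
\min\ \tfrac12\|Y-A(V+U)\|^2+g(V)+h(U)\quad\text{s.t.}\quad V=L\in\mathcal C_L,\quad U=S\in\mathcal C_S. \tag{1}
$$

In [1], $g=\lambda_L\|\cdot\|_*$, the function $h$ is $\lambda_S$ times an $\ell_1$ penalty, and $\mathcal C_L,\mathcal C_S$ are the ranges of the networks. **We normalize $\|A\|\le1$.** For a general operator, replace each penalty $\rho$ in our conditions by $\rho/\|A\|^2$.

Given penalties $\rho_L,\rho_S>0$, a *KKT point* is a tuple $(V^\star,U^\star,D_L^\star,D_S^\star)$ such that $D_L^\star$ is normal to $\mathcal C_L$ at $V^\star\in\mathcal C_L$,

$$
A^*(Y-A(V^\star+U^\star))-\rho_LD_L^\star\in\partial g(V^\star),
$$

and the analogous conditions hold for the sparse component. When (1) is convex, every KKT point gives a global minimizer.

### 2.2 Filters

Let $B$ be the delay operator, $(By)_k=y_{k-1}$, and let $\Delta=1-B$. For a real Laurent polynomial $P(B)$, write $P^*=P(B^{-1})$. We identify a filter with its value at $B=e^{-i\omega}$, where $|\omega|\le\pi$, and put

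$$
c=\cos(\omega/2),\qquad s=\sin(\omega/2),\qquad t=s^2.
$$

Then $\Delta+\Delta^*=\Delta\Delta^*=4t$.

## 3 Exact extrapolation limits for eADMM

### 3.1 The extrapolated ADMM algorithm & the prior updates

Fix $\alpha,\beta\ge0$ and set $U^{-1}=U^0$. One iteration of [1, Algorithm 1] is

$$
\begin{aligned}
\bar U^k&=U^k+\beta(U^k-U^{k-1}),\\
V^{k+1}&=\arg\min_V\ \tfrac12\|Y-A(V+\bar U^k)\|^2+g(V)+\tfrac{\rho_L}2\|V-L^k+D_L^k\|^2,\\
\bar V^{k+1}&=V^{k+1}+\alpha(V^{k+1}-V^k),\\
U^{k+1}&=\arg\min_U\ \tfrac12\|Y-A(\bar V^{k+1}+U)\|^2+h(U)+\tfrac{\rho_S}2\|U-S^k+D_S^k\|^2,\\
L^{k+1}&=\text{fit to }V^{k+1}+D_L^k,\qquad D_L^{k+1}=D_L^k+V^{k+1}-L^{k+1},\\
S^{k+1}&=\text{fit to }U^{k+1}+D_S^k,\qquad D_S^{k+1}=D_S^k+U^{k+1}-S^{k+1}.
\end{aligned}
$$

**Assumption 3.1.** The functions $g,h$ are proper, closed and convex. The sets $\mathcal C_L,\mathcal C_S$ are closed and convex. A KKT point exists.

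**Assumption 3.2.** There are a self-adjoint $T_L\succeq0$ and errors with $\sum_k\|E_L^k\|<\infty$ such that

$$
L^{k+1}=E_L^{k+1}+\arg\min_{L\in\mathcal C_L}\left\{\|L-V^{k+1}-D_L^k\|^2+\langle L-L^k,T_L(L-L^k)\rangle\right\}.
$$

The same holds for $S^{k+1}$, with $T_S$ and $E_S^k$.

**Remark 3.3.** The case $T_L=0$ covers any network whose range has convex closure and whose outputs are fitted to summable accuracy.

The assumption also covers a linearized network $L(\theta)=L^0+J(\theta-\theta^0)$, as in the neural tangent kernel model [15]. Take $N_{\rm in}\ge1$ warm-started gradient steps of size $\tau\le\|J\|^{-2}$ on half the squared fitting error. Then

$$
L^{k+1}=L^k+\Pi(V^{k+1}+D_L^k-L^k),\qquad \Pi=I-(I-\tau JJ^*)^{N_{\rm in}}.
$$

This is Assumption 3.2 with no errors, $\mathcal C_L=L^0+\operatorname{ran}J$, and $T_L=\Pi^{-1}-I$ on $\operatorname{ran}J$. One inner step suffices, however ill-conditioned $J$ is.

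We call $(\alpha,\beta,\rho_L,\rho_S)$ **safe** if, for every instance satisfying both assumptions and every initialization, $(V^k,U^k,D_L^k,D_S^k)$ converges to a KKT point. The dual updates then show that $(L^k,S^k)$ converges to the same minimizer as $(V^k,U^k)$.

### 3.2 Theoretical convergence analysis

The lemmas of this subsection are proved in Appendix A. The two components interact only through the filter

$$
K=\begin{pmatrix}1/\rho_L&B(1+\beta\Delta)/\sqrt{\rho_L\rho_S}\\ (1+\alpha\Delta)/\sqrt{\rho_L\rho_S}&1/\rho_S\end{pmatrix}\otimes A^*A.
$$

Given $\mu\ge0$ and a real Laurent polynomial $R$, define

$$
M=1+\mu\Delta,\qquad N=M(1+\Delta^*)+\Delta R,
$$

$$
\varepsilon=\tfrac12-\mu,\qquad a=\varepsilon+2\mu t,\qquad b=(2+2\mu)t-\varepsilon+\operatorname{Re}R.
$$

Let $\Phi$ be the Hermitian part of $M^*K$ at frequency $\omega$. The first lemma reduces convergence to a choice of $\mu$ and $R$.

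**Lemma 3.4.** *Suppose Assumptions 3.1 and 3.2 hold, and that*

(i) *$N=1+n_0(1-B^{-1})+\sum_{j=1}^3n_j(1-B^j)$, with $n_0>0$, $n_1,n_2,n_3\ge0$ and $n_0\ge\sum_{j=1}^3jn_j$;*

(ii) *$b>0$ and $\Phi+\big(a-\frac{|R|^2}{4b}\big)I\succ0$ for $0<|\omega|\le\pi$.*

*Then eADMM converges to a KKT point from every initialization.*

The choice $\mu=1/2$, $R=0$ gives the following condition.

**Lemma 3.5.** *If $\alpha+\beta\le1$ and $6(\alpha+\beta)+(\alpha-\beta)^2\le3+\rho_L+\rho_S$, then the parameters are safe.*

A sharp bound at a fixed penalty needs a finer choice, with $R$ vanishing at the frequency where stability is lost. For $\alpha>1/4$, let

$$
\rho_*(\alpha)=\frac{3\alpha+\sqrt{9\alpha^2+4\alpha}}2-1,
$$

the positive solution of $\alpha=(1+\rho)^2/(4+3\rho)$.

**Lemma 3.6.** *If $1/4<\alpha\le1$ and $\rho>\rho_*(\alpha)$, then $(\alpha,\alpha,\rho,\rho)$ is safe.*

For the converse, take one pixel and one frame, with

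$$
A=1,\qquad g=\lambda_L|\cdot|,\qquad h=\lambda_S|\cdot|,\qquad\rho_L=\rho_S=\rho.
$$

Let both networks be $\theta\mapsto\sqrt q\,\theta$, with $0\le q\le1$, started at zero and trained by one unit gradient step per iteration. A small $q$ models an image mode that the networks learn slowly. As in [1], set $V^0=Y$ and $U^0=D_L^0=D_S^0=0$. This instance satisfies both assumptions.

**Lemma 3.7.** *Suppose that either*

(i) *$6(\alpha+\beta)+(\alpha-\beta)^2>3$ and $\rho$ is sufficiently small, or*

(ii) *$\alpha=\beta>1/4$ and $\rho<\rho_*(\alpha)$.*

*Then, for every sufficiently small $q\ge0$, there is $C$ such that $|Y|>C(\lambda_L+\lambda_S)$ implies $\limsup_k|D_L^k|^{1/k}>1$. If $q>0$, then also $\limsup_k|L^k|^{1/k}>1$.*

*If $\alpha=\beta>1/4$ and $\rho=\rho_*(\alpha)$, the iterates do not converge when $q=\lambda_L=\lambda_S=0$ and $Y\ne0$.*

We can now state the main results.

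**Theorem 3.8.** *Let $\alpha,\beta\ge0$. The parameters $(\alpha,\beta,\rho_L,\rho_S)$ are safe for all $\rho_L,\rho_S>0$ if and only if*

$$
6(\alpha+\beta)+(\alpha-\beta)^2\le3. \tag{2}
$$

*Proof.* Condition (2) implies $\alpha+\beta\le1/2$, so Lemma 3.5 applies. Necessity is Lemma 3.7(i). ∎

**Theorem 3.9.** *Let $0\le\alpha\le1$ and $\rho>0$. The parameters $(\alpha,\alpha,\rho,\rho)$ are safe if and only if*

$$
\alpha<\frac{(1+\rho)^2}{4+3\rho}. \tag{3}
$$

*Proof.* The right side increases strictly with $\rho$, starting from $1/4$. For $\alpha\le1/4$, use Theorem 3.8. Otherwise (3) says $\rho>\rho_*(\alpha)$, and Lemmas 3.6 and 3.7 apply. ∎

## 4 Consequences for parameter selection

### 4.1 Admissible weights and penalties

By (2), the largest total weight that is safe for all penalties is $\alpha+\beta=1/2$. It is attained only at $\alpha=\beta=1/4$. If just one component is extrapolated, the largest weight is $2\sqrt3-3$.

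Table 1 compares (3) with [1, Assumption 3.3]. Suppose $\|A\|=1$ and $A$ has a kernel. The constants in that assumption are then $L_f=2$ and $\tau_V=\tau_U=\rho$, and it requires $\rho>8\alpha^2+4\alpha$.

**Table 1.** Lower limits on the common penalty.

| $\alpha=\beta$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|
| Condition in [1] | $1.5$ | $4$ | $7.5$ | $12$ |
| Exact limit under Assumptions 3.1 and 3.2 | $0$ | $\frac{\sqrt{17}-1}4\approx0.781$ | $\approx1.545$ | $\frac{1+\sqrt{13}}2\approx2.303$ |

### 4.2 Acceleration within the safe range

The data term does not see a transfer of content between the two components, so this transfer is slow under weak regularization. To quantify it, take $A=1$, $g=h=\frac\lambda2|\cdot|^2$ and unconstrained exact fits. The modes are $B^{-k}$, where

$$
(1+\lambda+\rho\Delta)^2=B(1+\alpha\Delta)(1+\beta\Delta).
$$

As $\lambda\to0$, the transfer mode has $B=1+2\lambda/(1+2\rho-\alpha-\beta)+O(\lambda^2)$. To leading order, extrapolation multiplies its decay rate by $(1+2\rho)/(1+2\rho-\alpha-\beta)$.

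Both (2) and (3) imply $\alpha+\beta<(1+2\rho)/2$. In these regions the gain is therefore below $2$. It approaches $2$ for $\alpha=\beta=1/4$ and $\rho\to0$.

## 5 Conclusion

This work determined how much cross-component extrapolation eADMM tolerates with convex or linearized priors. The worst case over all such problems is already attained by one pixel that both networks learn slowly or not at all. Equal weights up to $1/4$ are safe for every penalty, and larger weights up to $1$ need exactly $\rho>\rho_*(\alpha)$. Limitations are discussed in Appendix B.

---

# Appendix

## A Theoretical convergence analysis

Throughout, $\sigma=\alpha+\beta$ and $\delta=\alpha-\beta$.

Call a real polynomial $G$ *dominant* if $G(1)>0$ and its nonconstant coefficients are nonpositive. Such a polynomial has no zero in the closed unit disc. We first recall a finite-horizon form of the classical multiplier inequality [11, 12], with a proof.

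**Lemma A.1.** *Let $P,G$ be dominant, and suppose the nonconstant coefficients of $P^*G$ are nonpositive. Let $F$ be proper, closed and convex with $0\in\partial F(0)$. If $v_k\in\partial F(y_k)$ for all $k$, and both sequences vanish for $k<k_0$, then for every $n$,*

$$
\sum_{k\le n}\langle(Gv)_k,(Py)_k\rangle\ge0.
$$

*Proof.* The sum equals $\sum_{k_0\le i,j\le n}m_{ij}\langle v_i,y_j\rangle$, where $m_{ij}=\sum_{k\le n}G_{k-i}P_{k-j}$.

For $i\ne j$, the sum over all $k$ is a nonconstant coefficient of $P^*G$. The omitted terms, with $k>n$, are products of nonpositive numbers. Hence $m_{ij}\le0$.

Summing $m_{ij}$ over all $j\le n$ gives $F_i:=P(1)\sum_{k\le n}G_{k-i}>0$. Restricting to $j\ge k_0$ removes only nonpositive entries. So the row sums are positive, and likewise the column sums.

Normalize $F(0)=0$, so that $F$ and its convex conjugate $F^c$ are nonnegative. We have $\langle v_i,y_j\rangle\le F^c(v_i)+F(y_j)$, with equality for $i=j$. The sum is therefore at least $\sum m_{ij}(F^c(v_i)+F(y_j))\ge0$. ∎

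### A.1 Proof of Lemma 3.4

**Step 1: the error system.** Fix a KKT point. Define sequences of pairs $x,l,d$ whose first components are

$$
\sqrt{\rho_L}(V^k-V^\star),\qquad \sqrt{\rho_L}(L^k-E_L^k-V^\star),\qquad \sqrt{\rho_L}(D_L^k+E_L^k-D_L^\star),
$$

and whose second components are the sparse analogues. Let $T=\operatorname{diag}(T_L,T_S)$. Optimality in the $V$-step and in the fit gives

$$
A^*(Y-A(V^k+\bar U^{k-1}))-\rho_L(D_L^k+L^k-L^{k-1})\in\partial g(V^k),
$$

$$
D_L^k+E_L^k-T_L(L^k-E_L^k-L^{k-1})\ \text{ is normal to $\mathcal C_L$ at }L^k-E_L^k.
$$

Subtract the KKT conditions, rescale, and include the dual update. We obtain

$$
l=x-\Delta d+e^1,\qquad u+Kx+d+\Delta l=e^2,\qquad d=v+T\Delta l+e^3, \tag{4}
$$

with $u_k\in\partial F_1(x_k)$ and $v_k\in\partial F_2(l_k)$. Here $F_1$ and $F_2$ arise from $g(V)+h(U)$ and the indicator of $\mathcal C_L\times\mathcal C_S$ by translating, scaling and subtracting a linear function. Both are convex, and $0\in\partial F_i(0)$. The terms $e^i_k$ are linear in the fitting errors at times $k$ and $k-1$.

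Choose $k_0\ge3$, and reset $x,l,d,u,v$ to zero before $k_0$. Then (4) holds on $\mathbb Z$, once the $e^i$ are set to zero before $k_0$ and redefined at $k_0$ and $k_0+1$. Put

$$
\mathcal E=\sum_{i,k}\|e_k^i\|<\infty,\qquad X_n=\max_{k\le n}(\|x_k\|+\|d_k\|).
$$

Below, constants $C$ depend only on $K,T,M,N$.

**Step 2: factorization.** We have $N(1)=1$ and $N(B)\to-\infty$ as $B\downarrow0$, so $N$ has a zero $p\in(0,1)$. Thus $N=P^*G$, where $P=1-pB$ and $G$ is a polynomial of degree at most three.

Comparing coefficients gives $G_j-pG_{j+1}=-n_j$ for $j=1,2,3$, so $G_1,G_2,G_3\le0$. Also $G(1)=1/(1-p)$. Hence $M$, $P$ and $G$ are dominant. Since $|1-B^j|\le j|\Delta|$ on the unit circle, we also have

$$
\operatorname{Re}(N\Delta)=|\Delta|^2\operatorname{Re}(N/\Delta^*)\ge|\Delta|^2\Big(\tfrac12+n_0-\sum_{j=1}^3jn_j\Big)\ge0. \tag{5}
$$

**Step 3: an upper bound.** Let $l'=x-\Delta d$, and define

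$$
\Sigma_n=\sum_{k\le n}\Big[\langle(Kx+d+\Delta l')_k,(Mx)_k\rangle-\langle(Gd)_k,(Pl')_k\rangle\Big].
$$

By (4), up to an error of at most $C\mathcal E(X_n+\mathcal E)$, the quantity $-\Sigma_n$ equals

$$
\sum_{k\le n}\langle u_k,(Mx)_k\rangle+\sum_{k\le n}\langle(Gv)_k,(Pl)_k\rangle+\sum_{k\le n}\langle(GT\Delta l)_k,(Pl)_k\rangle.
$$

The first two sums are nonnegative by Lemma A.1. For the third, continue $l$ beyond time $n$ by the recurrence $Pl=0$. The continuation decays geometrically, and the sum is unchanged when extended to $\mathbb Z$. It is nonnegative by Parseval's identity, (5) and $T\succeq0$. Therefore

$$
\Sigma_n\le C\mathcal E(X_n+\mathcal E). \tag{6}
$$

**Step 4: a lower bound.** Continue $x$ and $d$ beyond time $n$ by $M\tilde x=0$ and $G\tilde d=0$. Both continuations decay geometrically. All filters in $\Sigma_n$ are causal, and its summands for $(\tilde x,\tilde d)$ vanish after time $n$. By Parseval's identity, $\Sigma_n$ is the average over $\omega$ of the Hermitian form

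$$
\mathcal Q_\omega(x,d)=\operatorname{Re}\langle Kx+d+\Delta l',Mx\rangle-\operatorname{Re}\langle Nd,l'\rangle,
$$

evaluated at the Fourier transforms of $\tilde x$ and $\tilde d$.

For $\omega\ne0$, substitute $d=(x-l')/\Delta$. The identities

$$
\frac{1+\Delta^*}{\Delta}=\Delta^*-\frac1{\Delta^*},\qquad \operatorname{Re}\frac{M^*}{\Delta}=a,\qquad \operatorname{Re}\frac N\Delta=b
$$

give

$$
\mathcal Q_\omega=\langle(\Phi+aI)x,x\rangle-\operatorname{Re}\langle Rx,l'\rangle+b\|l'\|^2.
$$

This form is positive definite by (ii).

In the variables $(x,d)$, the matrix of $\mathcal Q_\omega$ is a trigonometric polynomial. Its determinant can vanish only at $\omega=0$, and only to finite order. Its eigenvalues are bounded above, so the smallest is at least $|\Delta|^{2m}/C$ for some integer $m\ge1$. With (6), this gives

$$
\|\Delta^m\tilde x\|_{\ell^2}^2+\|\Delta^m\tilde d\|_{\ell^2}^2\le C\mathcal E(X_n+\mathcal E). \tag{7}
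$$

Since $G(1)\ne0$, there are polynomials with $H_1G+H_2\Delta^m=1$. Hence $\tilde d_k=(H_2\Delta^m\tilde d)_k$ for $k>n+\deg H_1$. Moreover, $\tilde d_{k-m}$ is a fixed linear combination of $(\Delta^m\tilde d)_k$ and $\tilde d_{k-m+1},\dots,\tilde d_k$. A fixed number of backward substitutions now gives $\|d_n\|\le C\|\Delta^m\tilde d\|_{\ell^2}$.

The same argument applies to $x_n$, with $M$ in place of $G$. Thus $X_n^2\le C\mathcal E(X_n+\mathcal E)$, and so

$$
\sup_nX_n\le C\mathcal E. \tag{8}
$$

**Step 5: convergence.** By (7) and (8), the sequences $x,d$ are bounded and $\Delta^mx,\Delta^md\to0$. A bounded sequence with $\Delta^2y\to0$ has $\Delta y\to0$, because $y_{k+j}-y_k=j(\Delta y)_k+o(1)$ for each fixed $j$. By induction, $\Delta x,\Delta d\to0$. Then (4) gives

$$
l-x\to0,\qquad v-d\to0,\qquad u+K|_{B=1}\,x+d\to0.
$$

Subdifferentials have closed graphs, so every cluster point of the iterates is a KKT point.

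Choose one, reached along times $k_j$. Repeat Steps 1–4 centered at this point, with $k_0=k_j$. All five sequences tend to zero at times $k_j$ and $k_j+1$, and the tails of the fitting errors also tend to zero. Hence $\mathcal E\to0$ as $j\to\infty$, and (8) proves convergence of the whole sequence. ∎

### A.2 Proof of Lemma 3.5

Diagonalize $A^*A$, and put $\Lambda=\operatorname{diag}(\rho_L,\rho_S)$. Each eigenvalue $\lambda\in[0,1]$ contributes to $\Phi$ the block

$$
\lambda\,\Lambda^{-1/2}\begin{pmatrix}1+2\mu t&\zeta\\ \bar\zeta&1+2\mu t\end{pmatrix}\Lambda^{-1/2},\qquad 2\zeta=M^*B(1+\beta\Delta)+M(1+\alpha\Delta^*). \tag{9}
$$

With $w=c-is$, we have $B=w^2$, $\Delta=2isw$ and $M^*w=c-i(1+2\mu)s$. It follows that

$$
\zeta/w=c\big(1+2(1+\mu)\sigma t\big)-i\delta s\big(1-2(1+\mu)t\big). \tag{10}
$$

Take $\mu=1/2$ and $R=0$. Then $N=1+\frac32\Delta^*+\Delta$, which satisfies Lemma 3.4(i). Also $a=t$ and $b=3t$.

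Condition (ii) is affine in $\lambda$ and holds at $\lambda=0$. It remains to check the determinant at $\lambda=1$. By (10),

$$
\begin{aligned}
\frac{(1+t+\rho_Lt)(1+t+\rho_St)-|\zeta|^2}{t}
={}&(3+\rho_L+\rho_S-6\sigma-\delta^2)+36\alpha\beta t^2\\
&+\big[(1+\rho_L)(1+\rho_S)+6\sigma-9\sigma^2+6\delta^2\big]t.
\end{aligned}
$$

The terms on the first line are nonnegative. The square bracket is clearly positive for $\sigma\le2/3$. For $2/3\le\sigma\le1$, the hypothesis gives $\rho_L+\rho_S\ge6\sigma-3$, so the bracket is at least $2-(3\sigma-2)^2\ge1$. Lemma 3.4 applies. ∎

### A.3 Proof of Lemma 3.6

**Step 1: the multipliers.** Let $\gamma$ be the positive solution of

$$
2\alpha(2\gamma-1)(\gamma+1)=1. \tag{11}
$$

Substitution shows that $\rho_*=2(1-\gamma)/(2\gamma-1)$. For $1/4<\alpha\le1$, we have $0.65<\gamma<1$. Put $\nu=1+2\gamma-\gamma^2\in(7/4,2)$ and $t_0=1-\gamma^2$, and choose

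$$
\mu=\frac{4\gamma^2-\gamma-1}{2\nu},\qquad\text{so that}\qquad\varepsilon=\frac{(1-\gamma)(2+5\gamma)}{2\nu}.
$$

Both numbers are positive. Define

$$
r=\frac{\varepsilon}{2t_0}=\frac{2+5\gamma}{4(1+\gamma)\nu}<\frac12,\qquad \vartheta=\frac12-\frac{2\mu}3\in\Big(0,\frac12\Big),
$$

$$
R=r(B+B^{-1}+2-4\gamma^2)(1-\vartheta\Delta).
$$

On the unit circle,

$$
R=2\varepsilon(1-t/t_0)(1-\vartheta\Delta),\qquad z:=|1-\vartheta\Delta|^2=1-4\vartheta(1-\vartheta)t\in(0,1].
$$

**Step 2: condition (i).** Expanding $N$ gives

$$
n_0=1+\mu-r(1-\vartheta),\quad n_1=2\mu\big(1-\tfrac23r(4\gamma^2-1)\big),\quad n_2=r(1-4\gamma^2\vartheta),\quad n_3=r\vartheta.
$$

The numbers $n_0,n_1,n_3$ are positive. For $n_2$, use $\nu<2$ and $2\gamma^3\le\frac54\gamma^4+\frac45\gamma^2$:

$$
3(1-4\gamma^2\vartheta)\ge8\gamma^4-2\gamma^3-8\gamma^2+3\ge\tfrac{27}4\gamma^4-\tfrac{44}5\gamma^2+3>0.
$$

The last quadratic in $\gamma^2$ has negative discriminant. Finally,

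$$
n_0-\sum_{j=1}^3jn_j=N'(1)=1-\mu-R(1)=\mu>0.
$$

**Step 3: the critical eigenvalue.** By (9) and (10), the smaller eigenvalue of a block of $\Phi$ is $\lambda\varphi/\rho$, where

$$
\varphi=1+2\mu t-c\big(1+4(1+\mu)\alpha t\big).
$$

Let $a_*=a+\varphi/\rho_*$. Using (11) and $t=1-c^2$, we find

$$
\frac{\rho_*a_*}{2\alpha}=2t_0\varepsilon+(2\gamma-1)(\gamma+1)(1-c)+2(1-c^2)\big[\mu(1+\gamma)-(1+\mu)c\big].
$$

This cubic in $c$ vanishes at $\gamma$. Its derivative there is $4\gamma^2-\gamma-1-2\mu\nu=0$. It therefore equals

$$
2(1+\mu)(c-\gamma)^2(c+\gamma_1),\qquad \gamma_1=2\gamma-\frac{\mu(1+\gamma)}{1+\mu}.
$$

Since $\mu\le\gamma(2\gamma-1)/\nu$ and $\gamma(2-\gamma)<\nu$, we have $\mu(2-\gamma)\le2\gamma-1$. This is equivalent to $\gamma_1\ge1$. As $a_*=\varepsilon$ at $c=1$, we obtain for $0\le c\le1$

$$
a_*=\varepsilon\Big(\frac{c-\gamma}{1-\gamma}\Big)^2\frac{c+\gamma_1}{1+\gamma_1}\ge\varepsilon\Big(\frac{c-\gamma}{1-\gamma}\Big)^2\frac{1+c}2. \tag{12}
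$$

**Step 4: a lower bound on $b$.** By definition,

$$
\frac b\varepsilon=1+(\Gamma-4\vartheta)t+\frac{4\vartheta t^2}{t_0},\qquad \Gamma=\frac3\varepsilon-2-\frac2{t_0}=\frac{4\gamma^3+10\gamma^2-2\gamma-2}{(1-\gamma^2)(2+5\gamma)}.
$$

On $[0.65,1)$, the numerator of $\Gamma$ is positive and increasing, and the denominator is positive and decreasing. Moreover,

$$
\Gamma(0.65)=\frac{2.0235}{3.031875}>\frac23,\qquad \Gamma(0.7)=\frac{2.872}{2.805}>1.
$$

Set $\eta=0$ if $\gamma\ge5/7$, and $\eta=1/3$ otherwise. Then $\Gamma+\eta>1>4\vartheta^2$, so

$$
\frac b\varepsilon-z(1-\eta t)=(\Gamma+\eta-4\vartheta^2)t+4\vartheta\Big(\frac1{t_0}-(1-\vartheta)\eta\Big)t^2\ge0. \tag{13}
$$

In particular, $b>0$.

**Step 5: condition (ii).** We claim that, for $0<t\le1$,

$$
4a_*b\ge|R|^2\qquad\text{and}\qquad4ab>|R|^2. \tag{14}
$$

Note that $1-t/t_0=(c^2-\gamma^2)/(1-\gamma^2)$. By (12) and (13), the first inequality follows from

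$$
\frac{(1+c)(1-\eta t)}2\ge\Big(\frac{c+\gamma}{1+\gamma}\Big)^2.
$$

The right side is nondecreasing in $\gamma$. For $\eta=0$, it is at most $((1+c)/2)^2$, which suffices. For $\eta=1/3$, it is at most $(7c+5)^2/144$, and

$$
24(1+c)(2+c^2)-(7c+5)^2=(1-c)^2(24c+23)\ge0.
$$

For the second inequality, first let $t\le t_0$. Then $a>\varepsilon$ and $(1-t/t_0)^2\le1-\eta t$, so (13) gives the claim. If $t>t_0$, then $|R|\le2(2rt-\varepsilon)<2(t-\varepsilon)$. Hence

$$
b>(2+2\mu)t-\varepsilon-2(t-\varepsilon)=a=t-\varepsilon+2\varepsilon(1-t)>|R|/2.
$$

This proves (14).

The smaller eigenvalue of a block of $\Phi+aI$ is $(1-\kappa)a+\kappa a_*$, where $\kappa=\lambda\rho_*/\rho\in[0,1)$. By (14), it exceeds $|R|^2/(4b)$. Lemma 3.4 applies. ∎

### A.4 Proof of Lemma 3.7

**Step 1: a zero in the disc forces divergence.** Let $y_L^k=V^k+D_L^{k-1}-L^{k-1}$, and define $y_S^k$ likewise. Then

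$$
L^k-L^{k-1}=qy_L^k,\qquad D_L^k=(1-q)y_L^k.
$$

Treat $B$ as a complex variable, and identify each sequence with its generating series over $k\ge1$. Then $V=Wy_L$ and $U=Wy_S$, where $W=q/\Delta+(1-q)\Delta$. The two optimality conditions, with the stated initialization, read

$$
\begin{aligned}
(W+\rho)y_L+B(1+\beta\Delta)Wy_S&=YB/\Delta-\xi_L,\\
(1+\alpha\Delta)Wy_L+(W+\rho)y_S&=(1+\alpha\Delta)YB/\Delta-\xi_S,
\end{aligned}
$$

where the subgradients satisfy $|\xi_L^k|\le\lambda_L$ and $|\xi_S^k|\le\lambda_S$. The determinant of this system is

$$
\chi_q=(W+\rho)^2-B(1+\alpha\Delta)(1+\beta\Delta)W^2.
$$

Eliminating $y_S$ gives

$$
\chi_qy_L=\frac{YB}{\Delta}\big[W+\rho-B(1+\alpha\Delta)(1+\beta\Delta)W\big]-(W+\rho)\xi_L+B(1+\beta\Delta)W\xi_S. \tag{15}
$$

Let $B_0\ne1$ be a zero of $\chi_q$ with $|B_0|\le1$. Then $B_0\ne0$, and $\operatorname{Re}W>0$ at $B_0$. The square bracket there equals $-\rho(W+\rho)/W\ne0$.

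If $|B_0|<1$, the last two terms of (15) are $O(\lambda_L+\lambda_S)$ at $B_0$. So the right side is nonzero there once $|Y|>C(\lambda_L+\lambda_S)$. The radius of convergence of $y_L$ is then at most $|B_0|$, which gives the stated growth.

If $|B_0|=1$, $q=\lambda_L=\lambda_S=0$ and $Y\ne0$, then $y_L=D_L$ has a pole at $B_0\ne1$. Its coefficients therefore do not converge.

By Rouché's theorem, a zero of $\chi_0$ in the open disc persists for small $q$. It remains to locate the zeros of

$$
\chi_0=\rho^2+2\rho\Delta+(1-\sigma)\Delta^3+(\sigma-\alpha\beta)\Delta^4+\alpha\beta\Delta^5.
$$

**Step 2: small penalties.** If $\sigma<1$, put $\rho=(1-\sigma)\tau^2/2$ and $\Delta=\tau u$, with $\tau>0$ small. Then

$$
\tau^{-3}\chi_0=(1-\sigma)(u+u^3)+\tau\Big[\frac{(1-\sigma)^2}4+(\sigma-\alpha\beta)u^4\Big]+O(\tau^2).
$$

The simple root $u=i$ continues to

$$
u=i+\tau\,\frac{(1-\sigma)^2/4+\sigma-\alpha\beta}{2(1-\sigma)}+O(\tau^2).
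$$

For this root,

$$
|B|^2=|1-\tau u|^2=1+\frac{3-6\sigma-\delta^2}{4(1-\sigma)}\tau^2+O(\tau^3).
$$

Under hypothesis (i), this is below $1$ for small $\tau$.

If $\sigma=1$, put $\rho=\tau^3$ and $\Delta=\tau u$. Then $\tau^{-4}\chi_0\to2u+(1-\alpha\beta)u^4$. The limit has a root of argument $\pi/3$, so again $|1-\tau u|<1$ for small $\tau$.

If $\sigma>1$, then $\chi_0>0$ at $\Delta=0$. At a fixed small $\Delta>0$, it is negative for all small $\rho$. This gives a zero with $0<B<1$, and (i) is proved.

**Step 3: equal weights.** For $\alpha=\beta$, a point $B$ is a zero of $\chi_0$ exactly when one of its square roots $w$ satisfies

$$
\rho=\Delta\big(w(1+\alpha\Delta)-1\big).
$$

For $w=c-is$ on the unit circle, now with $-1\le c\le1$, the right side equals

$$
2s^2\big[2c-1-2\alpha(4c^3-3c)\big]+2is(1-c)(2c+1)\big[2\alpha(2c-1)(c+1)-1\big].
$$

This is real only when $s=0$, $c=-1/2$ or $c=\gamma$, with $\gamma$ as in (11). Its values there are respectively zero, negative and $\rho_*$.

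Thus, for $\rho>0$, the polynomial $\chi_0$ has a zero on the unit circle exactly when $\rho=\rho_*$, and that zero is not $1$. This proves the boundary assertion.

It also shows that the number of zeros in the open disc is constant for $0<\rho<\rho_*$. By Step 2, that number is positive when $\alpha>1/4$. This proves (ii). ∎

## B Limitations

We solve the $V$- and $U$-subproblems exactly, and our model of the inner loop does not include Adam. For unequal weights or penalties outside the region (2), Lemma 3.5 is only a sufficient condition.

Our results also do not cover general nonlinear networks. For those, no choice of weights and no sufficiently large penalty can guarantee convergence, as the following example shows.

Take three pixels and one frame, and let $A$ select the third pixel. Set $Y=0$, $L\equiv0$ and $h=\|\cdot\|_1$, and use the ReLU generator

$$
S(\theta)=(\theta,\,1-|\theta|/2,\,0)
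$$

with exact fits. Start with $V^0=U^0=D_L^0=D_S^0=0$. The low-rank variables and all third coordinates stay zero, so we omit them.

Let $\rho_S\ge2$, $\tau=1/\rho_S$ and $b_0=1-3\tau/8$. For all $\alpha$ and $\beta$, the $U$-step soft-thresholds $S^k-D_S^k$ at level $\tau$. From $\theta^0=-23\tau/20$, we get $S^1=(-3\tau/4,\,b_0)$ and $D_S^1=(3\tau/5,\,-6\tau/5)$. Direct substitution then gives, for all $k\ge2$,

$$
S^k=\big((-1)^k\tfrac{3\tau}4,\ b_0\big),\qquad D_S^k=\big(-(-1)^k\tfrac\tau2,\ -\tau\big),\qquad U^{k+1}=\big((-1)^k\tfrac\tau4,\ b_0\big).
$$

The orbit is bounded and eventually has period two. For large penalties it satisfies Assumptions 3.1–3.3 of [1], yet $\|U^{k+1}-U^k\|\not\to0$. Lemmas 3.4 and 3.6 of [1] therefore need a further hypothesis. Their proof omits the increase

$$
\rho_L\|D_L^{k+1}-D_L^k\|^2+\rho_S\|D_S^{k+1}-D_S^k\|^2
$$

of the augmented Lagrangian in the dual step. None of our arguments uses those lemmas.
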